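# MULTIPLIER GROWTH IN THE SECOND-ORDER AUGMENTED LAGRANGIAN METHOD AND STRONG STATIONARITY FOR ANALYTIC PROGRAMS WITH SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with switching constraints (MPSC), the augmented Lagrangian method is known to give strongly stationary points under a constraint qualification, provided that its multipliers stay bounded. We determine when they do. We assume that the data are real analytic (or $C^2$ and subanalytic) and that the subproblems are solved to second order with tolerance $O(1/\rho)$, where $\rho$ is the penalty parameter. To a feasible point of an arbitrary constraint system we attach an exponent $\alpha^*\in(0,1]$. Near that point the multipliers are $O(\rho^{(1-\alpha^*)/(2-\alpha^*)})$. If the objective may contain one additional free variable, this power cannot be lowered, and $\alpha^*=1$ is necessary and sufficient for boundedness for all objectives. We prove that $\alpha^*=1$ under the tailored linear independence conditions for switching, complementarity and vanishing constraints. Feasible accumulation points satisfying these conditions are therefore strongly stationary, without strict complementarity. For switching constraints that share factors, we give an exact criterion in terms of a graph, under a rank and error bound assumption.

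*2020 Mathematics Subject Classification.* 90C26, 90C30, 90C33.

*Key words and phrases.* Switching constraints; augmented Lagrangian method; bounded multipliers; strong stationarity; curve selection.

## 1. Introduction

A mathematical program with switching constraints (MPSC) is a problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_i(x)H_i(x)=0,\ \ i=1,\dots,l, \tag{1}$$

where $x\in\mathbb R^n$. All functions in this paper are twice continuously differentiable. When both factors of a product vanish, so does its gradient, and the usual constraint qualifications fail. Mehlitz [16] introduced weak (W-), Mordukhovich (M-) and strong (S-) stationarity for (1), together with a tailored linear independence condition, MPSC-LICQ. Under this condition every local minimizer is S-stationary, while W- and M-stationary points may admit feasible descent directions.

Guo, Li and Yang [11] applied the safeguarded augmented Lagrangian method (ALM) of [2] to (1). They showed that a feasible accumulation point is S-stationary if the multipliers are bounded and a weak condition, MPSC-RCPLD, holds. For unbounded multipliers they obtained W-stationarity under MPSC-LICQ. Their experiments found S-stationary points, but their theorems do not say which of the two cases will occur.

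The same gap is known for programs with complementarity constraints (MPCC), where the dichotomy is due to Izmailov, Solodov and Uskov [13]. Andreani, Secchin and Silva [6] showed that the second-order ALM of [3] gives M-stationarity under MPCC-LICQ. Strong stationarity is classically obtained by also assuming upper-level strict complementarity [12, 19]. Other methods treat the disjunctive structure specially. Examples are the elastic mode [7], an ALM that keeps the structured set in its subproblems [14], and the recent method of Birgin and Martínez [8], which reaches S-stationary points by constraint-preserving swaps.

For general nonlinear programs and first-order subproblem solutions, Andreani et al. [4] showed that the local error bound is the weakest condition guaranteeing bounded multipliers; see also [15]. This condition already fails for $x_1x_2=0$.

We solve the corresponding problem for the second-order ALM, for analytic or $C^2$ subanalytic data and subproblem tolerances $O(1/\rho)$.

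- Near any feasible point, the multipliers are $O(\rho^{(1-\alpha^*)/(2-\alpha^*)})$, where the *saddle exponent* $\alpha^*$ depends only on the constraints (Theorem 3.2). No constraint qualification is needed.
- For every constraint system this power is optimal among polynomial objectives with one additional free variable (Theorem 3.3). In this sense $\alpha^*=1$ is the weakest condition for bounded multipliers.
- MPSC-LICQ and its analogues for complementarity and vanishing constraints imply $\alpha^*=1$. At such points the unbounded case of [6, 11, 13] does not occur (Corollary 2).
- When switching constraints share factors and a weaker independence condition holds, $\alpha^*$ is $1$ or $1/2$, according to a property of a graph. The first case includes bipartite graphs. The second includes graphs with a triangle, and it allows limits that are not S-stationary (Theorem 3.6).

As in [11], the accumulation point is assumed to be feasible. The main proof differentiates the subproblem optimality condition along a curve given by the curve selection lemma, a classical device of singularity theory [18]. Analyticity was used earlier in ALM theory, through the Łojasiewicz inequality, in [5].

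Section 2 defines the saddle exponent. Section 3 contains the algorithm and the main results. Section 4 gives examples showing why the assumptions are needed.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_\delta(x)$ for a closed ball. We regard (1) as a special case of

$$\min f(x)\quad\text{s.t.}\quad c_j(x)=0\ \ (j\in\mathcal E),\qquad c_j(x)\le0\ \ (j\in\mathcal I). \tag{2}$$

Let $[\Pi v]_j=v_j$ for $j\in\mathcal E$ and $[\Pi v]_j=\max\{0,v_j\}$ for $j\in\mathcal I$. The map $\Pi$ is nonexpansive and positively homogeneous. Put

$$r(x)=\Pi c(x),\qquad \psi(x)=\|r(x)\|.$$

At an infeasible point we also put $w=r/\psi$ and $W=\sum_jw_j\nabla^2c_j$. Then $\nabla\psi=\sum_jw_j\nabla c_j$.

For a feasible point $x^*$ of (1), let $\mathcal I_g^*$ index the active inequalities. Let $\mathcal I_G^*$, $\mathcal I_H^*$ and $\mathcal I_{GH}^*$ consist of those $i$ for which, respectively, only $G_i$, only $H_i$, or both vanish at $x^*$. We call

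$$g_i\le0\ (i\in\mathcal I_g^*),\qquad h=0,\qquad G_i=0\ (i\in\mathcal I_G^*),\qquad H_i=0\ (i\in\mathcal I_H^*) \tag{3}$$

the *regular constraints* at $x^*$.

**Definition 2.1** ([16]). The point $x^*$ is *S-stationary* if it is a KKT point of minimizing $f$ subject to (3). *MPSC-LICQ* holds if the gradients at $x^*$ of all those $g_i,h_j,G_i,H_i$ that vanish at $x^*$ are linearly independent.

By the product rule, the S-stationary points are exactly the KKT points of (1).

**Definition 2.2.** A $C^2$ function is *tame* at $x^*$ if its restriction to some $\mathcal B_\delta(x^*)$ is globally subanalytic.

Real analytic functions and semialgebraic $C^2$ functions are tame. Below, *definable* refers to the structure $\mathbb R_{\rm an}^{\mathbb R}$, which contains the globally subanalytic sets and all real power functions. We use the following standard facts [10, 17].

- **(F1)** Sets and functions described by first-order formulas in definable ones are definable. This includes derivatives and finite suprema. A definable subset of $\mathbb R$ is a finite union of points and intervals.
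- **(F2)** A point in the closure of a definable set $Z$ is the limit, as $s\downarrow0$, of a definable curve $(0,1)\to Z$.
- **(F3)** A definable function $\varphi$ on $(0,1)$ is $C^1$ near $0$. Either it vanishes identically there, or $\varphi(s)=as^q(1+o(1))$ and $s\varphi'(s)=(q+o(1))\varphi(s)$ for some $a\neq0$ and $q\in\mathbb R$.
- **(F4)** Facts (F1) and (F2) also hold within the globally subanalytic class. If $\varphi$ is bounded and globally subanalytic, then $\varphi(s^N)$ extends analytically to $s=0$ for some integer $N\ge1$.

For $\alpha\in(0,1)$ and infeasible $x$, define

$$J_\alpha(x)=\mathcal E\cup\{j\in\mathcal I:\ c_j(x)\ge-\psi(x)^{2-\alpha}\},$$

$$S_\alpha(x)=W+\frac1\psi\Big(\sum_{j\in J_\alpha(x)}\nabla c_j\nabla c_j^\top-(2-\alpha)\nabla\psi\nabla\psi^\top\Big).$$

If no inequality has $-\psi^{2-\alpha}\le c_j\le0$, then $\nabla^2(\psi^\alpha)=\alpha\psi^{\alpha-1}S_\alpha$.

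**Definition 2.3.** Let $c$ be tame at a feasible point $x^*$. The *$\alpha$-saddle condition* holds at $x^*$ if there is $\delta>0$ such that

$$\max\{\|\nabla\psi(x)\|,\ -\lambda_{\min}(S_\alpha(x))\}\ \ge\ \delta\,\psi(x)^{1-\alpha} \tag{4}$$

for all infeasible $x\in\mathcal B_\delta(x^*)$. The *saddle exponent* $\alpha^*$ is the supremum of the $\alpha\in(0,1)$ for which this condition holds.

Condition (4) says that, at every nearby infeasible point, $\psi^\alpha$ has either slope or negative curvature bounded away from zero. The Łojasiewicz gradient inequality [9] for $\psi^2$ gives $\|\nabla\psi\|\ge\delta\psi^{1-\alpha}$ for some $\alpha>0$. Hence $\alpha^*\in(0,1]$. Adding variables that do not occur in $c$ does not change $\alpha^*$.

The constraints satisfy the *error bound* at $x^*$ if the distance to the feasible set is at most $C\psi$ near $x^*$. The next fact is known [4]. It shows that the error bound implies $\alpha^*=1$.

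**Lemma 2.4.** *Under the error bound, $\|\nabla\psi\|$ is bounded away from zero at infeasible points near $x^*$.*

*Proof.* Let $x+d$ be feasible with $\|d\|\le C\psi(x)$. With $w=w(x)$ we have $w^\top c(x+d)\le0$ and $w^\top c(x)=\psi$. Thus $\nabla\psi^\top d\le-\psi+O(\psi^2)$, and $\|\nabla\psi\|\ge1/(2C)$ near $x^*$. □

## 3. Augmented Lagrangian method

We first treat problem (2), then the MPSC, and finally either-or-constrained programs.

### 3.1. Augmented Lagrangian method for general constraints

The augmented Lagrangian is

$$L_\rho(x,\bar\mu)=f(x)+\frac1{2\rho}\|\Pi(\bar\mu+\rho c(x))\|^2.$$

With $\mu=\Pi(\bar\mu+\rho c(x))$, we have $\nabla L_\rho=\nabla f+\sum_j\mu_j\nabla c_j$ and

$$\|\mu-\rho r(x)\|\le\|\bar\mu\|. \tag{5}$$

Since $L_\rho$ need not be twice differentiable, we use a generalized Hessian of the kind introduced in [3]. Fix $\kappa\ge0$ and put

$$\nabla_\kappa^2L_\rho=\nabla^2f+\sum_j\mu_j\nabla^2c_j+\rho\sum_{j\in J}\nabla c_j\nabla c_j^\top,\qquad J=\mathcal E\cup\{j\in\mathcal I:\ \bar\mu_j+\rho c_j\ge-\kappa\}. \tag{6}$$

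We call $x$ an *$\varepsilon$-second-order point* of $L_\rho(\cdot,\bar\mu)$ if $\|\nabla L_\rho\|\le\varepsilon$ and $\nabla_\kappa^2L_\rho\succeq-\varepsilon I$.

Every local minimizer $x$ is a $0$-second-order point. To see this, replace $\max\{0,\cdot\}^2$ by the plain square for the indices with $\bar\mu_j+\rho c_j(x)\ge0$. This gives a locally $C^2$ majorant of $L_\rho$ that also has a local minimum at $x$, and its Hessian there is at most $\nabla_\kappa^2L_\rho$.

**Algorithm 3.1.** Choose $\rho_0>0$, $\theta\in[0,1)$, $\sigma>1$ and $M>0$. Choose a box $\mathcal M=\prod_j[\mu_j^{\min},\mu_j^{\max}]$ with $\mu_j^{\min}\le0<\mu_j^{\max}$, and with $\mu_j^{\min}=0$ for $j\in\mathcal I$. Set $k=0$.

*Step 1.* Choose $\bar\mu^k\in\mathcal M$ and compute an $\varepsilon_k$-second-order point $x^{k+1}$ of $L_{\rho_k}(\cdot,\bar\mu^k)$. The tolerances must satisfy $0\le\varepsilon_k\le M/\rho_k$ and $\varepsilon_k\to0$.

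*Step 2.* Set $\mu^{k+1}=\Pi(\bar\mu^k+\rho_kc(x^{k+1}))$ and

$$\beta^{k+1}=\max\big\{\|c_{\mathcal E}(x^{k+1})\|_\infty,\ \|\min\{\mu^{k+1}_{\mathcal I},-c_{\mathcal I}(x^{k+1})\}\|_\infty\big\}.$$

*Step 3.* If $k=0$ or $\beta^{k+1}\le\theta\beta^k$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\sigma\rho_k$. Increase $k$ and return to Step 1.

Apart from the stopping test in Step 1, this is the algorithm of [11]. Our positive results hold for every choice of $\bar\mu^k$. The lower bounds and counterexamples use a constant $\bar\mu^k$, through the following observation.

**Lemma 3.1.** *Fix $\bar\mu\in\mathcal M$ and infeasible points $x(\rho)$, $\rho\ge\rho_0$. If Steps 2 and 3 are run with $\bar\mu^k=\bar\mu$ and $x^{k+1}=x(\rho_k)$, then $\rho_k\to\infty$.*

*Proof.* Otherwise $\rho_k$ is eventually constant. Then $\beta^k$ is eventually a positive constant, and the test in Step 3 fails. □

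We now state the main estimate.

**Theorem 3.2.** *Let $f$ and $c$ be tame at a feasible point $x^*$ with saddle exponent $\alpha^*$. There are $\delta,C>0$ such that every iterate $x^{k+1}\in\mathcal B_\delta(x^*)$ of every run of Algorithm 3.1 satisfies*

$$\psi(x^{k+1})\le C\rho_k^{-1/(2-\alpha^*)},\qquad \|\mu^{k+1}\|\le C\big(1+\rho_k^{(1-\alpha^*)/(2-\alpha^*)}\big).$$

*The constants depend only on $f,c,x^*,M,\kappa$ and $\mathcal M$.*

*Proof.* By (5), the first estimate implies the second. Suppose that the first fails, and write $t=1/\rho$. Then there are infeasible $Mt$-second-order points $x\to x^*$ with $t/\psi(x)^{2-\alpha^*}\to0$. In particular $t\to0$.

*Selection of a curve.* The set of all tuples $(x,t,\bar\mu,t/\psi^{2-\alpha^*})$ coming from infeasible $Mt$-second-order points near $x^*$, with $\bar\mu\in\mathcal M$, is definable. By (F2), it contains a definable curve along which $x\to x^*$, $t\to0$ and $t/\psi^{2-\alpha^*}\to0$. By (F3), we may use $t$ as the parameter. By (F1), we may assume that the set $J$ in (6) is constant. All asymptotic statements below refer to $t\downarrow0$.

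Write $D=t\,d/dt$. By (F3), $D\varphi=O(\|\varphi\|)$ for every definable scalar or vector function $\varphi$. Also

$$\psi=at^q(1+o(1)),\qquad D\psi=(q+o(1))\psi,\qquad 0<q<\frac1{2-\alpha^*}.$$

Choose $\alpha$ such that the $\alpha$-saddle condition holds and

$$(2-\alpha)q<1. \tag{7}$$

Put $\Lambda=\psi/t$. Then $t=o(\psi^{2-\alpha})$, that is,

$$\Lambda^{-1}=o(\psi^{1-\alpha}). \tag{8}$$

We will show that the left side of (4) is $O(\Lambda^{-1})$.

*The gradient.* By (5), $\mu=\Lambda w+O(1)$. Since $\nabla L_\rho=O(t)$ and $\nabla f$ is bounded,

$$\nabla\psi=O(\Lambda^{-1}). \tag{9}$$

*Differentiation along the curve.* For $j\notin J$ we have $c_j<0$ and $\mu_j=r_j=0$. For $j\in J$ put $b_j=\mu_j-c_j/t$. Either $b_j=\bar\mu_j$, or $\mu_j=0$ and $\bar\mu_j\le b_j\le\bar\mu_j+\kappa$. So $b$ is bounded, and (5) gives

$$c_J=r_J+O(t).$$

Because $t=o(\psi^{2-\alpha})$, it follows that $c_J=O(\psi)$ and $J\subseteq J_\alpha(x)$ for small $t$.

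Let $A$ be the Jacobian of $c_J$. The gradient condition reads

$$\nabla f+A^\top(b+c_J/t)=O(t).$$

The left side is definable, so its image under $D$ is also $O(t)$. With $u=Dx=O(\|x-x^*\|)$, this gives

$$\nabla_\kappa^2L_\rho\,u=A^\top(c_J/t-Db)+O(t)=\Lambda\nabla\psi+A^\top O(1)+O(t).$$

The matrix $Q=(\nabla_\kappa^2L_\rho+MtI)/\Lambda$ is positive semidefinite and satisfies

$$Q=W+\frac{A^\top A}{\psi}+O(\Lambda^{-1}),\qquad Qu=\nabla\psi+\Lambda^{-1}\big(A^\top O(1)+O(t)\big). \tag{10}$$

Since $Au=Dc_J=O(\psi)$ and $\nabla\psi^\top u=D\psi$, we obtain

$$u^\top Qu=(q+o(1))\psi. \tag{11}$$

*The curvature.* Let $e$ be a unit vector. The following estimates are uniform in $e$. The first relation in (10) gives

$$\|Ae\|\le\sqrt\psi\,\big(\sqrt{e^\top Qe}+O(1)\big).$$

Now use the second relation in (10), the Cauchy–Schwarz inequality for $Q$, (11), and $t\le\sqrt\psi$. This yields

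$$|\nabla\psi^\top e|\le|e^\top Qu|+O(\Lambda^{-1})(\|Ae\|+t)\le\sqrt\psi\,\Big((\sqrt q+o(1))\sqrt{e^\top Qe}+O(\Lambda^{-1})\Big).$$

Squaring and using the strict inequality (7), we get

$$(2-\alpha)\frac{(\nabla\psi^\top e)^2}{\psi}\le e^\top Qe+O(\Lambda^{-2}).$$

By (10) and $J\subseteq J_\alpha(x)$, this implies $S_\alpha\succeq-O(\Lambda^{-1})I$. Together with (8) and (9), this contradicts (4). □

The next theorem shows that the exponent is correct for every constraint system.

**Theorem 3.3.** *Let $c$ be tame at a feasible point $x^*$, and let $\alpha^*<\alpha<1$. There is a polynomial $f(x,z)$, with one additional free variable $z\in\mathbb R$, for which the following holds. For all large $\rho_0$, Algorithm 3.1 has a run with constant $\bar\mu^k$ whose iterates are strict local minimizers of the subproblems and converge to $(x^*,0)$, and for which*

$$\rho_k\to\infty,\qquad \liminf_{k\to\infty}\ \|\mu^{k+1}\|\,\rho_k^{-(1-\alpha)/(2-\alpha)}>0.$$

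*Proof.* Decreasing $\alpha$ strengthens the claim, so we may take $\alpha$ rational. Choose a rational $\alpha_0\in(\alpha^*,\alpha)$ and put $\omega=\psi^{1-\alpha_0}$.

The $\alpha_0$-saddle condition fails. By (F4), there is a globally subanalytic curve of infeasible points $\gamma(z)\to x^*$, $z\downarrow0$, along which

$$\|\nabla\psi\|\le\omega,\qquad S_{\alpha_0}\succeq-\omega I, \tag{12}$$

and $J=J_{\alpha_0}(\gamma(z))$ is constant.

*A smooth penalty along the curve.* Put $\varphi=\|c_J\|$ and $P=\varphi^2/2$, and let $A$ be the Jacobian of $c_J$. Along the curve, $c_J=r_J+O(\omega\psi)$. Hence $\varphi=\psi(1+O(\omega))$, $c_J/\varphi=w_J+O(\omega)$, and

$$\nabla P=O(\omega\psi),\qquad \nabla^2P=A^\top A+\psi W+O(\omega\psi).$$

For a constant $C$ and all unit vectors $e$, these relations and (12) give

$$(2-\alpha_0)(w_J^\top Ae)^2\le e^\top\nabla^2Pe+C\omega\psi,$$

$$(\nabla P^\top e/\varphi)^2\le(w_J^\top Ae)^2+C\omega\|Ae\|^2,\qquad \|Ae\|^2\le e^\top\nabla^2Pe+C\psi.$$

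Combining them, for another constant $C'$,

$$(2-\alpha_0)(\nabla P^\top e/\varphi)^2\le(1+C'\omega)\,e^\top\nabla^2Pe+C'\omega\psi.$$

Since $\omega\to0$ and $\alpha>\alpha_0$, for small $z$ we have

$$\nabla^2P\succeq(2-\alpha)\frac{\nabla P\nabla P^\top}{\varphi^2}-C'\omega\psi I. \tag{13}$$

Set $t(z)=\varphi(\gamma(z))^{2-\alpha}$, so that $\omega\psi/t\to0$. Let $\bar\mu_j=\mu_j^{\max}$ for $j\in J\cap\mathcal I$, and $\bar\mu_j=0$ otherwise. At $\gamma(z)$, for small $z$, the number $\bar\mu_j+c_j/t$ is positive for $j\in J\cap\mathcal I$ and negative for $j\notin J$. Near that point, for any objective $f$,

$$L_{1/t}(\cdot,\bar\mu)=f+F_t+\text{constant},\qquad F_t=\bar\mu^\top c+P/t. \tag{14}$$

*An analytic objective.* The function $\pi(z)=\nabla F_{t(z)}(\gamma(z))$ is bounded and globally subanalytic. After replacing $z$ by a power of $z$, we may assume that $\gamma$ and $\pi$ are analytic at $0$. For $K>0$, define near $(x^*,0)$

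$$f_0(x,z)=-\int_0^z\pi(s)^\top\gamma'(s)\,ds-\pi(z)^\top(x-\gamma(z))+\frac K2\|x-\gamma(z)\|^2.$$

At $X(z)=(\gamma(z),z)$ its gradient is $(-\pi(z),0)$. So $X(z)$ is stationary for $f_0+F_t$ with the fixed parameter $t=t(z)$. Let $B$ be the Hessian of this function at $X(z)$.

Write $\varphi'$ for the derivative of $\varphi(\gamma(z))$, which is positive for small $z$ by (F3). Differentiating the stationarity identity in $z$ gives

$$BX'=\frac{t'}{t^2}(\nabla P,0)=\frac{(2-\alpha)\varphi'}{t\varphi}(\nabla P,0).$$

Every vector of $\mathbb R^{n+1}$ has the form $d=(e,0)+\tau X'$. Take $K\ge2+\sup\|\sum_j\bar\mu_j\nabla^2c_j\|$, with the supremum over a neighborhood of $x^*$. Using (13) and $\nabla P^\top\gamma'=\varphi\varphi'$, we find for small $z$ that

$$d^\top Bd\ \ge\ \|e\|^2+\frac{2-\alpha}{t}\Big(\frac{\nabla P^\top e}{\varphi}+\tau\varphi'\Big)^2.$$

Thus $B$ is positive definite.

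*A polynomial objective.* For each small $z$, there is $\varrho\in(0,z)$ such that the following hold on $\mathcal B_\varrho(X(z))$:

- the signs of $\bar\mu_j+c_j/t(z)$, $j\in\mathcal I$, are constant;
- $\nabla^2(f_0+F_{t(z)})\succeq\varrho I$;
- $\psi\ge\psi(\gamma(z))/2$.

These properties persist when $\varrho$ decreases. The supremum of the admissible $\varrho$ is a positive definable function of $z$. By (F3), $\varrho=z^\nu$ is admissible for some integer $\nu\ge2$ and all small $z$.

Let $f$ be the Taylor polynomial of $f_0$ at $(x^*,0)$ of degree $2\nu+1$. On the ball, $f-f_0$ has gradient $O(z^{2\nu+1})$ and Hessian $O(z^{2\nu})$. Hence $f+F_{t(z)}$ has Hessian at least $\frac12\varrho I$ on the ball and gradient $o(\varrho^2)$ at its center. Its boundary values therefore exceed its value at the center, and it has a strict minimizer in the interior.

By (14), this point is a strict local minimizer of $L_\rho(\cdot,\bar\mu)$ for $\rho=1/t(z)$. At this point $\psi\ge\frac13\rho^{-1/(2-\alpha)}$. All large $\rho$ arise in this way, and the minimizers tend to $(x^*,0)$. Lemma 3.1 and (5) finish the proof. □

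**Corollary 1.** *Let $c$ be tame at a feasible point $x^*$. The following are equivalent.*

*(a) $\alpha^*=1$.*

*(b) For every objective $f(x,z)$ that is tame at $(x^*,0)$, with any number (possibly zero) of additional free variables $z$, every run of Algorithm 3.1 has bounded multipliers along every subsequence converging to $(x^*,0)$.*

*(c) The same holds for polynomial objectives with one additional variable, and for runs whose iterates are strict local minimizers of the subproblems.*

*Here $\rho_0$ is arbitrary. If (a) holds, then the limit of any subsequence as in (b) is a KKT point.*

*Proof.* Theorem 3.2 gives (a)⇒(b). The implication (b)⇒(c) is immediate, and Theorem 3.3 gives (c)⇒(a).

For the last statement, let $\mu^*$ be a limit of the bounded multipliers. Then $\mu^*_{\mathcal I}\ge0$, and $\varepsilon_k\to0$ gives $\nabla f+\sum_j\mu_j^*\nabla c_j=0$ at the limit point. Suppose that $c_j(x^*)<0$. If $\rho_k\to\infty$, then $\mu_j^k=0$ eventually along the subsequence. If $\rho_k$ is bounded, then $\beta^k\to0$. In both cases $\mu_j^*=0$. □

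### 3.2. Augmented Lagrangian method for the MPSC

We now compute $\alpha^*$ for switching constraints. We allow a function to occur in several products, as happens when one control is incompatible with several others. If such a function occurs in two products indexed by $\mathcal I_{GH}^*$, then MPSC-LICQ fails.

Let $u_1,\dots,u_N$ be the distinct functions among $G_i,H_i$, $i\in\mathcal I_{GH}^*$. The *switching graph* $\Gamma$ has vertices $1,\dots,N$. It has an edge $ab$ for each $i\in\mathcal I_{GH}^*$ with $\{G_i,H_i\}=\{u_a,u_b\}$. Let $v_1,\dots,v_R$ be the functions in (3).

**Definition 3.4.** The *graph independence condition* holds at $x^*$ if:

(i) the regular constraints satisfy the error bound at $x^*$, and $V(x)=\operatorname{span}\{\nabla v_i(x)\}$ has constant dimension near $x^*$;

(ii) $\Gamma$ has no loops or multiple edges, and no nontrivial linear combination of the $\nabla u_a(x^*)$ lies in $V(x^*)$.

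Part (i) holds whenever the regular constraints are affine. MPSC-LICQ implies both parts, and then $\Gamma$ consists of disjoint edges.

For a graph $\Gamma$, put $P_\Gamma(y)=\frac12\sum_{ab\in\Gamma}y_a^2y_b^2$. Then

$$\eta^\top\nabla^2P_\Gamma(y)\eta=\sum_{ab\in\Gamma}\big[(y_a\eta_b+y_b\eta_a)^2+2y_ay_b\eta_a\eta_b\big]. \tag{15}$$

We call $\Gamma$ *indefinite* if $\nabla^2P_\Gamma(y)$ has a negative eigenvalue whenever $P_\Gamma(y)>0$.

Every bipartite graph is indefinite. Indeed, take $\eta_a=y_a$ on one side and $\eta_a=-y_a$ on the other. Then (15) equals $-4P_\Gamma(y)$.

A graph containing a triangle $T$ is not indefinite. If $y$ is the indicator vector of $T$, then (15) equals $2(\sum_{a\in T}\eta_a)^2$ plus a sum of squares.

The next lemma also admits inequalities, so that it covers complementarity and vanishing constraints.

**Lemma 3.5.** *Let $c$ be tame at a feasible point $x^*$, and let $u_a,v_i$ be $C^2$ functions vanishing at $x^*$. Suppose that each constraint of (2) that is active at $x^*$ has one of the following types:*

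- *regular: $c_j=\zeta_jv_i$ for some $i$, where $\zeta_j$ is $C^2$ and $\zeta_j(x^*)\ne0$;*
- *sign: $-u_a\le0$, with at most one such constraint for each $a$;*
- *product: $u_au_b=0$ or $u_au_b\le0$, with one such constraint for each edge $ab$ of a graph $\Gamma$.*

*If (i) and (ii) of Definition 3.4 hold for these data, then $\alpha^*\ge1/2$. If, in addition, every graph obtained from $\Gamma$ by deleting a possibly empty set of inequality edges is indefinite, then $\alpha^*=1$.*

*Proof.* Suppose that the $\alpha$-saddle condition fails for some $\alpha\in(0,1)$. Then there is a sequence of infeasible points $x\to x^*$ with

$$\nabla\psi\to0,\qquad S_\alpha\succeq-o(1)I. \tag{16}$$

We suppress the sequence index. Passing to a subsequence, we assume that $J=J_\alpha(x)$ is constant and that each $\xi_a=u_a/\sqrt\psi$ converges in $[-\infty,\infty]$.

The set $J$ contains only constraints active at $x^*$. For $j\notin J$ we have $w_j=0$. For $j\in J$ we have $|c_j|\le\psi$ and $c_j/\psi=w_j+o(1)$. Let $\Gamma'$ consist of the edges whose constraints lie in $J$.

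*The weights concentrate on the products.* By (i) and (ii), for each $\eta\in\mathbb R^N$ there is a vector $d(\eta)$ with

$$d(\eta)\perp V(x),\qquad \nabla u_a^\top d(\eta)=\eta_a\ \text{ for all }a,\qquad \|d(\eta)\|\le C\|\eta\|,$$

where $C$ is independent of $x$ near $x^*$. For a regular $j\in J$,

$$\nabla c_j^\top d(\eta)=v_i\nabla\zeta_j^\top d(\eta)=O(\psi\|\eta\|). \tag{17}$$

The gradients of the products tend to zero. Testing $\nabla\psi\to0$ against $d(\eta)$ for coordinate vectors $\eta$ therefore shows that $w_j\to0$ for each sign constraint.

It follows that the sum of $w_j\nabla c_j$ over the regular constraints also tends to zero. Let $\psi_0$ be the norm of their violation. When $\psi_0>0$, this sum equals $(\psi_0/\psi)\nabla\psi_0$. Lemma 2.4 gives $\psi_0/\psi\to0$. Since $\|w\|=1$, we conclude that

$$\sum_{ab\in\Gamma'}(\xi_a\xi_b)^2\to1,\qquad |\xi_a\xi_b|\le1\ \text{ for }ab\in\Gamma'. \tag{18}$$

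Moreover, if the sign constraint on $u_a$ lies in $J$, then $u_a=o(\psi)$, so $\xi_a^2=o(\psi)$.

*The limiting quadratic form.* Let $\eta$ vary along the sequence, with $|\eta_a|=O(\min\{1,|\xi_a|\})$. Then $d=d(\eta)$ is bounded. By (17) and the preceding remark, $\nabla c_j^\top d=o(\sqrt\psi)$ for all regular and sign constraints in $J$.

For an edge of $\Gamma'$, the number $\Delta_{ab}=\xi_a\eta_b+\xi_b\eta_a$ is bounded, and

$$\nabla(u_au_b)^\top d=\sqrt\psi\,\Delta_{ab},\qquad d^\top\nabla^2(u_au_b)d=2\eta_a\eta_b+o(1).$$

Consequently

$$d^\top S_\alpha d=\sum_{ab\in\Gamma'}\big[\Delta_{ab}^2+2\xi_a\xi_b\eta_a\eta_b\big]-(2-\alpha)\Big(\sum_{ab\in\Gamma'}\xi_a\xi_b\Delta_{ab}\Big)^2+o(1). \tag{19}$$

By (16), the lower limit of (19) is nonnegative.

Call a vertex *small*, *medium* or *large* according as $\lim\xi_a$ is zero, finite and nonzero, or infinite. By (18), all neighbors in $\Gamma'$ of a large vertex are small. Let $y_a=\lim\xi_a$ for medium vertices and $y_a=0$ otherwise. Put $s=2P_{\Gamma'}(y)$, so that $0\le s\le1$.

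*First test direction.* Take $\eta_a=\xi_a$ at small vertices, $\eta_a=\xi_a/2$ at medium vertices, and $\eta_a=0$ at large vertices. Then $\Delta_{ab}=\xi_a\xi_b+o(1)$ on every edge of $\Gamma'$, and $\sum2\xi_a\xi_b\eta_a\eta_b\to s/2$. So (19) tends to $1+s/2-(2-\alpha)$. Hence

$$s\ge2(1-\alpha)>0.$$

Since $s\le1$, this forces $\alpha\ge1/2$, which proves the first assertion.

*Second test direction.* Under the additional hypothesis, $\Gamma'$ is indefinite. Since $s>0$, there is a fixed $\eta$ with $\eta^\top\nabla^2P_{\Gamma'}(y)\eta<0$. By (15), setting $\eta_a=0$ wherever $y_a=0$ does not increase this value. After this change, $\eta$ is admissible in (19), and the first sum there tends to $\eta^\top\nabla^2P_{\Gamma'}(y)\eta<0$. This is a contradiction. Thus the $\alpha$-saddle condition holds for every $\alpha<1$. □

**Theorem 3.6.** *Let $g,h,G,H$ be tame at a feasible point $x^*$ of (1), and let the graph independence condition hold there.*

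*(a) Suppose that $\Gamma$ is indefinite, for example bipartite. Then $\alpha^*=1$. For every tame $f$ and every run of Algorithm 3.1 with a subsequence converging to $x^*$, the multipliers are bounded along that subsequence and $x^*$ is S-stationary.*

*(b) Suppose that $\Gamma$ is not indefinite, for example because it contains a triangle. Then $\alpha^*=1/2$. There are a tame $f$ and a run with $\varepsilon_k=0$ converging to $x^*$ such that $x^*$ is not S-stationary and $\|\mu^{k+1}\|$ has exact order $\rho_k^{1/3}\to\infty$.*

*Proof.* For $i\in\mathcal I_G^*\cup\mathcal I_H^*$, the constraint $G_iH_i=0$ is regular in the sense of Lemma 3.5. Its nonvanishing factor does not affect the error bound. So (a) follows from Lemma 3.5 and Corollary 1.

For (b), choose $y$ with $P_\Gamma(y)>0$ and $\nabla^2P_\Gamma(y)\succeq0$. By homogeneity, $\nabla P_\Gamma(y)\ne0$. Let

$$f(x)=-\nabla P_\Gamma(y)^\top u(x).$$

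By (ii), $\nabla f(x^*)\notin V(x^*)$, so $x^*$ is not S-stationary.

By the constant rank theorem, $\{v=0\}$ is a manifold near $x^*$. By (ii), $u$ restricts to a submersion on it. For large $\rho$ there are therefore points $x(\rho)\to x^*$ with $v=0$ and $u=\rho^{-1/3}y$.

At $\xi=\rho^{-1/3}y$, the function $\xi\mapsto-\nabla P_\Gamma(y)^\top\xi+\rho P_\Gamma(\xi)$ has zero gradient and positive semidefinite Hessian. With $\bar\mu=0$, the remaining constraints have zero multipliers at $x(\rho)$ and contribute only positive semidefinite terms to (6). Hence $x(\rho)$ is a $0$-second-order point of $L_\rho(\cdot,0)$. Its product multipliers are $\rho^{1/3}y_ay_b$.

Lemma 3.1 gives the required run. Theorem 3.2 now implies $\alpha^*\le1/2$, and Lemma 3.5 gives equality. □

We write complementarity constraints as $-G_i\le0$, $-H_i\le0$, $G_iH_i\le0$ (or $G_iH_i=0$). We write vanishing constraints as $-H_i\le0$, $G_iH_i\le0$. In both cases the tailored LICQ has the same form as in Definition 2.1, and KKT points are S-stationary [1, 13].

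**Corollary 2.** *Apply Algorithm 3.1 to a program with switching, complementarity or vanishing constraints. Let $x^*$ be a feasible accumulation point at which the data are tame and the tailored LICQ holds. Along every subsequence converging to $x^*$, the multipliers are bounded and $\psi(x^{k+1})=O(1/\rho_k)$. Moreover, $x^*$ is S-stationary.*

*Proof.* Let the $u_a$ be the factors of the pairs with $G_i(x^*)=H_i(x^*)=0$. Let the $v_i$ be the other functions among $g_i,h_j,G_i,H_i$ that vanish at $x^*$. The active constraints then have the types listed in Lemma 3.5.

By LICQ, the $u_a$ and $v_i$ form part of a local coordinate system. Setting the violated coordinates $v_i$ to zero proves the error bound for the regular constraints. Thus (i) and (ii) hold. All subgraphs of $\Gamma$ consist of disjoint edges and isolated vertices, so they are bipartite. Lemma 3.5, Theorem 3.2 and Corollary 1 now apply. □

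### 3.3. Augmented Lagrangian method for the EOCP

An either-or-constrained program (EOCP) has constraints $g\le0$, $h=0$, and $\phi_i^1(x)\le0\vee\phi_i^2(x)\le0$. Following [11, 16], we replace each disjunction by

$$(\phi_i^1(x)-z_i^1)(\phi_i^2(x)-z_i^2)=0,\qquad z_i^1,z_i^2\le0. \tag{20}$$

A feasible point $x^*$ of the EOCP is *S-stationary* if it is a KKT point for $g\le0$, $h=0$, and those constraints $\phi_i^\nu\le0$ that are active and whose partner is positive at $x^*$.

**Corollary 3.** *Let $(x^*,z^*)$ be a feasible accumulation point of Algorithm 3.1 applied to the reformulation (20). Suppose that the data are tame at $x^*$, and that the gradients of the $g_i,h_j,\phi_i^\nu$ vanishing at $x^*$ are linearly independent. Then the multipliers are bounded along the corresponding subsequence, and $(x^*,z^*)$ is S-stationary for the reformulation.*

*If also $z_i^*=\phi_i(x^*)$ whenever $\max\{\phi_i^1(x^*),\phi_i^2(x^*)\}=0$, then $x^*$ is S-stationary for the EOCP.*

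*Proof.* Consider a linear combination of the gradients in MPSC-LICQ whose $z$-components vanish. The coefficients of $\phi_i^\nu-z_i^\nu$ and of $z_i^\nu$ are equal. They vanish unless both functions are zero at $(x^*,z^*)$, in which case $\phi_i^\nu(x^*)=0$. The independence assumption therefore gives MPSC-LICQ, and Corollary 2 applies.

Apply the same observation to the S-stationarity equation. The coefficient of $\nabla\phi_i^\nu$ is nonnegative. It can be positive only if $\phi_i^\nu(x^*)=0$ and the other factor in (20) is nonzero. Under the additional hypothesis, the partner of $\phi_i^\nu$ is then positive. □

Some such hypothesis is needed to pass from (20) back to the EOCP, although [11, Lemma 3.6] is stated without one. Consider minimizing $(x_1-1)^2$ subject to $x_1\le0\vee x_2\le0$, as in [16, Example 7.1]. The point $x=(0,-1)$, $z=(0,-2)$ is S-stationary for (20). However, $x$ is interior to the feasible set of the EOCP and $\nabla f(x)\ne0$.

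## 4. Examples

In each example $\bar\mu=0$, and we give infeasible subproblem solutions $x(\rho)\to0$ although the origin is not S-stationary. Lemma 3.1 turns each family into a sequence of iterates.

### 4.1. Examples satisfying MPSC-LICQ

In this subsection the only constraint is $x_1x_2=0$.

**Example 4.1** (First-order solutions do not suffice). Take $f=\frac12(x_1-1)^2+\frac12(x_2-1)^2$, as in [11, Example 4.8]. The points $(s,s)$ with $s+\rho s^3=1$ are stationary for $L_\rho(\cdot,0)$ and tend to the origin. By Corollary 2, no run of Algorithm 3.1 can accumulate there.

**Example 4.2** (The tolerance $O(1/\rho)$ is sharp). Take $f=x_1$. Let $\varepsilon(\rho)\to0$ with $\rho\varepsilon(\rho)\to\infty$, however slowly. Put

$$s=\big(3/(\rho\varepsilon)\big)^{1/4},\qquad x(\rho)=\big(-1/(\rho s^2),\,s\big)=(-\varepsilon s^2/3,\,s).$$

Then $x(\rho)\to0$, and

$$\nabla L_\rho=\begin{pmatrix}0\\ \varepsilon s/3\end{pmatrix},\qquad \nabla^2L_\rho=\begin{pmatrix}\rho s^2&-2/s\\-2/s&\varepsilon/3\end{pmatrix}.$$

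Adding $\varepsilon$ to the last diagonal entry makes the determinant zero, so $\nabla^2L_\rho\succeq-\varepsilon I$. Thus $x(\rho)$ is an $\varepsilon(\rho)$-second-order point for large $\rho$.

**Example 4.3** ($C^\infty$ data do not suffice). Take $f=x_1+\chi(x_2)$, where $\chi(s)=e^{-1/s^2}\sin(1/s)$ and $\chi(0)=0$. The function $\chi$ has strict local minimizers $s_i\downarrow0$, and each $(0,s_i)$ is a strict local minimizer of the MPSC.

Minimizing $L_\rho(\cdot,0)$ over a small ball about $(0,s_i)$ gives, for all $\rho\ge R_i$, a local minimizer within $1/i$ of that point. It is infeasible, since stationarity requires $1+\rho x_1x_2^2=0$. Choose the $R_i$ increasing to infinity, and use this minimizer as $x(\rho)$ for $R_i\le\rho<R_{i+1}$.

### 4.2. Examples violating MPSC-LICQ

Both examples below satisfy MPSC-RCPLD, the condition used in [11]. So that condition cannot replace the hypotheses of Theorem 3.6(a).

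**Example 4.4** (Four mutually exclusive modes). Minimize $-\sum_{a=1}^4x_a$ subject to $x_a\le1$ and $x_ax_b=0$ for $a<b$. With $s=(3\rho)^{-1/3}$ and $\rho$ large, the point $s\mathbf 1$ is stationary for $L_\rho(\cdot,0)$. The Hessian there is $\rho s^2(I+2\,\mathbf 1\mathbf 1^\top)$. So strict local minimizers of the subproblems converge to the origin, where every positive coordinate direction is a feasible descent direction.

**Example 4.5** (Constant rank cannot be dropped). Minimize $x_1-x_2^3/3+x_3$ subject to

$$\pm x_2(x_1+x_2^3)-x_3\le0,\qquad x_1x_2=0.$$

The two inequalities satisfy the Mangasarian–Fromovitz condition, and $\Gamma$ is a single edge. All of Definition 3.4 holds at the origin except the constancy of $\dim V(x)$.

With $s=\rho^{-1/5}$, the point $(-s^3,\,s,\,-1/(2\rho))$ is stationary for $L_\rho(\cdot,0)$, and the Hessian there is

$$\rho\begin{pmatrix}3s^2&4s^4&0\\4s^4&17s^6&0\\0&0&2\end{pmatrix}\succ0.$$

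These strict local minimizers converge to the origin. It is not S-stationary, because $\nabla f(0)=(1,0,1)$ and $V(0)$ is the third coordinate axis.

## References

[1] W. Achtziger and C. Kanzow, Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications, *Math. Program.* **114** (2008), 69–99.

[2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On augmented Lagrangian methods with general lower-level constraints, *SIAM J. Optim.* **18** (2007), 1286–1309.

[3] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, Second-order negative-curvature methods for box-constrained and general constrained optimization, *Comput. Optim. Appl.* **45** (2010), 209–236.

[4] R. Andreani et al., Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, preprint; its results are summarized in [15].

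[5] R. Andreani, J. M. Martínez and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* **20** (2010), 3533–3554.

[6] R. Andreani, L. D. Secchin and P. J. S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM J. Optim.* **28** (2018), 2574–2600.

[7] M. Anitescu, P. Tseng and S. J. Wright, Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties, *Math. Program.* **110** (2007), 337–371.

[8] E. G. Birgin and J. M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404 (2026).

[9] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* **17** (2007), 1205–1223.

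[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

[11] L. Guo, G.-X. Li and X. Yang, Global convergence of augmented Lagrangian method applied to mathematical program with switching constraints, manuscript.

[12] X. X. Huang, X. Q. Yang and K. L. Teo, Partial augmented Lagrangian method and mathematical programs with complementarity constraints, *J. Global Optim.* **35** (2006), 235–254.

[13] A. F. Izmailov, M. V. Solodov and E. I. Uskov, Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM J. Optim.* **22** (2012), 1579–1606.

[14] X. Jia, C. Kanzow, P. Mehlitz and G. Wachsmuth, An augmented Lagrangian method for optimization problems with structured geometric constraints, *Math. Program.* **199** (2023), 1365–1415.

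[15] C. Kanzow and J. Krüger, Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization, arXiv:2606.25567 (2026).

[16] P. Mehlitz, Stationarity conditions and constraint qualifications for mathematical programs with switching constraints, *Math. Program.* **181** (2020), 149–186.

[17] C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic* **68** (1994), 79–94.

[18] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.

[19] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.* **11** (2001), 918–936.
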